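# COLLAPSE IN CAUSAL ATTENTION DYNAMICS IS UNDECIDABLE, EVEN FOR RANDOM HEADS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under repeated causal self-attention, tokens may merge into one cluster or settle into several. Recent work seeks a criterion for this alternative in the value spectrum, or in the mean and covariance of the prefix. We prove that no general criterion can be algorithmic. One softmax head, with constant weights and a rank-one value matrix, runs an arbitrary counter machine along the token sequence and collapses exactly when the machine halts. It uses no feed-forward block, positional encoding or decoding step. Every token converges, and the computation is recorded in a stable equilibrium. The weights need not be designed. If the value matrix has a positive eigenvalue and a large kernel, then wide Gaussian query and key matrices admit such a computation with high probability, on a suitable finite vocabulary. Collapsing and non-collapsing inputs can have the same mean-field limit at every finite depth.

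## 1 INTRODUCTION

A deep stack of causal attention layers can be modeled as a particle system on the sphere, in which each token is driven by itself and its predecessors. When the value matrix is the identity, almost every input collapses to one point (Karagodin et al., 2024). For other value matrices, the query–key scores can hold a few tokens apart stably (Yi, 2026).

Anonymous (2026) asks what separates the two outcomes in long contexts. That paper splits the drift into a prefix-mean term and a prefix-covariance term. It proves that a spectral gap makes the collapsed state linearly stable, and it constructs balanced clustered states on which the drift vanishes. It proposes the ratio of mean to covariance as a diagnostic, and leaves open which state the nonlinear dynamics selects. This leads to a prior question:

> *Given the weights and a finite description of the input, can one determine whether causal attention will collapse?*

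We show that one cannot. A balanced group of tokens can exert no force at an equilibrium and still change its stability. Such groups can serve as counters, and a change of stability can test whether a counter is zero.

### 1.1 Main Contributions

- **Undecidability (Theorem 3.1).** For every recursively enumerable set $H$, we construct a head and prompts indexed by $n$ such that the subsequent text collapses if and only if $n\in H$. This holds for exact softmax, both in continuous depth and for residual layers with a small step.
- **Random heads (Theorem 4.1).** The same conclusion holds with high probability for Gaussian query and key matrices, at any fixed positive inverse temperature. Only the input tokens are chosen.
- **No mean-field criterion (Proposition 4.2).** All these inputs can share one stationary mean-field limit, and hence the same limiting prefix mean and covariance.

**Organization.** Section 2 sets up the model. Sections 3 and 4 state the results, and Section 5 describes their limits. Appendix A discusses earlier work, and Appendix B contains the proofs.

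## 2 CAUSAL ATTENTION ON A FINITE VOCABULARY

**Dynamics.** A *head* consists of $V,T\in\mathbb R^{d\times d}$ and an inverse temperature $\beta>0$. Here $T$ is the query–key product. For tokens $x_\ell\in\mathbb S^{d-1}$, put

$$\mathrm{Att}_\ell=\frac{\sum_{j\le\ell}e^{\beta x_\ell^\top Tx_j}\,Vx_j}{\sum_{j\le\ell}e^{\beta x_\ell^\top Tx_j}}.$$

We treat both the layer recursion and the flow:

$$x_\ell\mapsto\frac{x_\ell+h\,\mathrm{Att}_\ell}{|x_\ell+h\,\mathrm{Att}_\ell|},\tag{1}$$

$$\partial_tx_\ell=\mathrm{Att}_\ell-(x_\ell\cdot\mathrm{Att}_\ell)\,x_\ell.\tag{2}$$

By causality, both are defined on infinite sequences. The first $L$ tokens form the system with context length $L$.

Throughout, $V\hat e=\lambda\hat e$ with $|\hat e|=1$ and $\lambda>0$. An input *collapses* if all but finitely many of its tokens converge to $\hat e$ as the depth tends to infinity.

**Score tables.** A *table* is a real matrix $B=(B_{ab})_{0\le a,b\le N}$. The head *contains* $B$ if there are orthonormal vectors $e_0=\hat e,e_1,\dots,e_N$ such that

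$$e_1,\dots,e_N\in\ker V,\qquad \beta\,e_a^\top Te_b=B_{ab}.$$

For example, $V=\hat e\hat e^\top$, $T=B$, $\beta=1$ is such a head in dimension $N+1$.

**Inputs.** The indices $1,\dots,N$ are *letters*, and a *word* is a finite string of letters. The token with letter $a$ and angle $\theta$ is

$$x_a(\theta)=\cos\theta\,e_a+\sin\theta\,\hat e,\qquad\theta\in J:=[-\pi/2,\pi/2].$$

An input begins with a *header*, which is a fixed finite list of such tokens, and continues with a string of letters. The initial angles after the header are independent, with arbitrary atomless laws on $(-\pi/2,\pi/2)$. Thus each letter has a fixed embedding, perturbed along $\hat e$ by noise that may be arbitrarily small.

## 3 UNDECIDABILITY OF COLLAPSE

**Theorem 3.1 (Collapse encodes halting).** *Let $H\subset\mathbb N$ be recursively enumerable and let $\tau\in\mathbb R$. There exist a table $B$ with $B_{00}=\tau$, a header, words $u_0,u$, and a finite dictionary $\mathcal D$ of words with the following property.*

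*Take any head containing $B$, any $n\in\mathbb N$, and any sequence $w_1,w_2,\ldots\in\mathcal D$ in which every word of $\mathcal D$ occurs infinitely often. Run (2), or (1) with $0<h\le h_0(B,\lambda)$, on the input*

$$\text{header},\quad u_0\,u^n\,w_1w_2w_3\cdots.\tag{3}$$

*Then, almost surely, every token converges and the following hold.*

1. *If $n\in H$, the input collapses.*
2. *If $n\notin H$, the limits after the header lie in a finite set and have angles in $[-\pi/3,\pi/3]$. Limits with different letters have inner product at most $3/4$, and every letter has upper density at most $1/2$.*
3. *If $n\notin H$ and $V=\lambda\hat e\hat e^\top$, then for every $L$ the first $L$ limits form a Lyapunov-stable equilibrium in $(\mathbb S^{d-1})^L$. All inputs near the given one in this space converge, and their limits depend continuously on the input.*

*For fixed $H$, the size and norm of $B$ can be bounded uniformly for $\tau$ in a bounded set. For $\tau=0$, the table and the header can be chosen with computable entries.*

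The text $w_1w_2\cdots$ may be periodic, or sampled independently from any law with full support on $\mathcal D$. The outcome is fixed by the finite prompt that precedes it.

**Corollary 3.2.** *There is one head with $V=\hat e\hat e^\top$ and computable $T$, and one periodic text, such that no algorithm decides from $n$ whether (3) collapses almost surely. Among the collapsing inputs, the position at which collapse begins has no computable upper bound in terms of $n$.*

This $V$ has spectral gap $1$. By Theorem B.9 of Anonymous (2026), every linearized Fourier mode at the collapsed state decays at rate $1$. The undecidability therefore appears in the simplest case of the linear theory.

**Mechanism.** Token position serves as machine time. Once its predecessors have settled, a token moves along an arc under a scalar force. The header supplies a programmable part of this force. Each counter unit is a group of four tokens whose values sum to zero. It acts only on the letters that test that counter, and for them it stabilizes an otherwise unstable equilibrium. Further tokens read the result, update a counter, and cancel the intermediate work exactly. Halting leaves one value uncancelled, and the resulting imbalance grows until it pulls every later token to $\hat e$.

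## 4 RANDOM HEADS AND THE MEAN-FIELD LIMIT

### 4.1 Gaussian Queries and Keys

Let $Q,K\in\mathbb R^{p\times d}$ have independent standard Gaussian entries, and put $T=p^{-1/2}Q^\top K$. The score between two fixed unit vectors then has variance one, as in the usual initialization. Let $V$ be any fixed matrix with a positive eigenvalue, and set

$$D=\min\{p,\dim\ker V\}.$$

A large kernel is natural, since the value map of one head in a multi-head layer has low rank.

**Theorem 4.1 (Random heads).** *Fix a recursively enumerable $H$, $\varepsilon>0$ and $\beta_1<\infty$. There is $C=C(H,\varepsilon,\beta_1)$ such that, if $D\ge C$, the following holds with probability at least $1-\varepsilon$. For every $\beta\in[CD^{-1/2},\beta_1]$, the head contains a table from Theorem 3.1 for $H$.*

For $p=d$ and $D$ proportional to $d$, the lower bound on $\beta$ amounts to requiring that $\beta\|T\|$ exceed a constant. This is the parameter that controls the mean–covariance expansion of Anonymous (2026).

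### 4.2 Identical Mean-Field Limits

Let $\mu_t^L=L^{-1}\sum_{\ell\le L}\delta_{(\ell/L,\,x_\ell(t))}$ be the position-aware empirical measure of the flow (2).

**Proposition 4.2.** *In Theorem 3.1, sample the words independently from a law with full support on $\mathcal D$, and let the initial angles tend to zero as $\ell\to\infty$. There is a measure $\bar\mu=\sum_a\pi_a\delta_{e_a}$, independent of $n$, such that almost surely*

$$\mu_t^L\rightharpoonup ds\otimes\bar\mu\qquad\text{for every }t\ge0.$$

*In the other order of limits, $\lim_{t\to\infty}\mu_t^L\rightharpoonup ds\otimes\delta_{\hat e}$ if and only if $n\in H$.*

Consequently, no functional of the weights and the mean-field trajectory determines collapse, whether or not that functional is computable.

## 5 CONCLUSION AND LIMITATIONS

The equilibria of one causal attention head can carry out any computation. For this reason the choice between collapse and a multi-cluster state is undecidable, even though every token converges. An effective criterion for collapse must restrict the weights or the inputs, and assuming that the queries and keys are random is not enough.

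**Limitations.** The vocabulary and header are adapted to the head, and $V$ must have a large kernel. The theorem does not cover tokens drawn from a density on the whole sphere. Stability holds for each context length, with a neighborhood that may shrink as the length grows. We do not estimate the constants or the depth needed for convergence. The regime of small $\beta\|T\|$ remains open.

# APPENDIX

## A RELATED WORKS

**Clustering in causal attention.** Karagodin et al. (2024) prove collapse for $V=I$ and conjecture a classification by the top eigenspace of $V$. Abella et al. (2025) prove collapse under a hemisphere condition. Nguyen et al. (2026) obtain two-cluster results under a block condition on $T$. They also use the principle, which appears in Lemma B.1, that at most one scalar trajectory approaches a repelling point.

The closest result is due to Yi (2026), who disproves the two-cluster conjecture with stable configurations of two and three tokens. Lemma B.3 uses the same balance between self-attention and the pull of earlier tokens. Duerinckx et al. (2026) prove a mean-field limit for a causal model on the circle. The idea of storing counters in balanced groups was suggested by the stationary measures of Anonymous (2026).

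**Computation by Transformers.** Known universality proofs design the weights and use autoregressive decoding or feed-forward blocks (Pérez et al., 2021; Giannou et al., 2023; Qiu et al., 2024; Jiang et al., 2025). Jiang et al. represent counters by counts of earlier tokens, as we do. Petrov et al. (2024) use a prefix as an approximating exponential sum. Our prefix must also be a stable equilibrium of the dynamics. Zhong & Andreas (2024) show empirically that random Transformers can solve algorithmic tasks when only the embeddings are trained. Erasing intermediate results follows Bennett (1973).

**Undecidability in dynamics.** Moore (1990) embeds computation in the time evolution of a finite-dimensional system. Here each finite system converges, and undecidability arises as its size grows. This is closer in form to the theorem of Cubitt et al. (2015).

## B MAIN THEORY

### B.1 One-token dynamics

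Use $e_0,\dots,e_N$ as coordinates on their span. For $y$ in this span, $Vy=\lambda(\hat e\cdot y)\hat e$. Call $\hat e\cdot y$ the *value* of $y$ and $By$ its *key*. The *pull* of $y$ on $x$ is

$$\mathcal P(x,y)=(\hat e\cdot y)\,e^{x\cdot By}.$$

Then $\mathrm{Att}_\ell=F_\ell\hat e$, where

$$F_\ell=\lambda\,\frac{\sum_{j\le\ell}\mathcal P(x_\ell,x_j)}{\sum_{j\le\ell}e^{x_\ell\cdot Bx_j}}.$$

Every token therefore keeps its letter. Under (2) and (1), respectively, its angle obeys

$$\dot\theta=F_\ell\cos\theta,\qquad\theta\mapsto\theta+\arctan\frac{hF_\ell\cos\theta}{1+hF_\ell\sin\theta}.\tag{4}$$

Uniformly in $\ell$, we have $|F_\ell|\le\lambda$ and $|\partial_\theta F_\ell|\le\lambda(1+4\|B\|)$. Choose $h_0(B,\lambda)$ so that, for $h\le h_0$, the second map is always an increasing diffeomorphism of $J$.

Suppose that token $\ell$ has letter $a$ and that its predecessors converge to $y_1,\dots,y_{\ell-1}$. Its *force* is

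$$\phi(\theta)=\sum_{j<\ell}\mathcal P(x_a(\theta),y_j)+S_a(\theta),\qquad S_a(\theta):=\mathcal P(x_a(\theta),x_a(\theta)).$$

**Lemma B.1.** *Assume $\phi(-\pi/2)>0$. From every initial angle in $(-\pi/2,\pi/2)$, the token converges to a zero of $\phi$ or to $\pi/2$. The limit $\pi/2$ is excluded if $\phi(\pi/2)<0$. An interior zero with $\phi'>0$ attracts at most one initial angle.*

*Proof.* Let $\Psi_k$ send the angle at depth $k$ to the angle at depth $k+1$. These maps are increasing diffeomorphisms of $J$. They converge in $C^1$ to the map $\Psi$ obtained by freezing the predecessors at their limits. By (4), $\Psi(\theta)-\theta$ has the sign of $\phi(\theta)\cos\theta$. Since $\phi$ is analytic and nonzero, $\Psi$ has finitely many fixed points.

Suppose that an orbit has distinct lower and upper limits, and pick a non-fixed point $\theta_*$ strictly between them. If $\Psi(\theta_*)>\theta_*$, then $\Psi_k$ maps $[\theta_*,\pi/2]$ into itself for all large $k$, a contradiction. The other sign is symmetric. Hence every orbit converges, and its limit is a fixed point. For the flow, continuous dependence extends the convergence to non-integer times.

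At a fixed point with $(\phi\cos)'>0$, we have $\Psi'>1$. Two distinct orbits cannot both converge to it, because their distance stays positive and eventually increases. This applies to interior zeros with $\phi'>0$, to $-\pi/2$, and to $\pi/2$ when $\phi(\pi/2)<0$. At an endpoint, the one convergent orbit is the constant one. ∎

Say that a smooth function $\phi$ *selects* an interior angle $\vartheta$ if $\phi(\theta)/(\vartheta-\theta)$ extends to a continuous positive function on $J$. A token with such a force converges to $\vartheta$, and $\phi'(\vartheta)<0$. Selection persists under $C^1$-small perturbations that vanish at $\vartheta$.

### B.2 Programming the force

Let $\mathcal A$ be the set of letters used after the header, and let $E=\operatorname{span}\{\hat e,e_a:a\in\mathcal A\}$. An *exponential sum* on $E$ is a finite sum $G(x)=\sum_iv_ie^{x\cdot k_i}$ with $k_i\in E$.

**Lemma B.2 (Approximation).** *Let $g_a:J\to\mathbb R$, $a\in\mathcal A$, be smooth. Assume that they all equal $C$ near $-\pi/2$ and $-C$ near $\pi/2$. There are exponential sums $G$ for which each $G\circ x_a$ is arbitrarily $C^1$-close to $g_a$ and equals it at finitely many prescribed angles.*

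*Proof.* The arcs $x_a(J)$ meet only at $\pm\hat e$. By a partition of unity, the $g_a$ are restrictions of one smooth function on $E$. On a ball, this function is a $C^1$-limit of polynomials. Each monomial is a $C^1$-limit of products of factors $(e^{\delta x\cdot e_b}-1)/\delta$. So we can approximate by exponential sums with rational data.

Exponential sums form an algebra that separates points. For each prescribed node, fix an *interpolating sum* equal to $1$ there and to $0$ at the other nodes. Small multiples of these sums remove the errors at the nodes. ∎

**Lemma B.3 (Stable header).** *Let $B$ be given on $E$, and let $G$ be an exponential sum. One can add letters, extend $B$, and choose a stationary header $y_0=\hat e,y_1,\dots,y_r$ whose total pull on $E$ is $G$. Each $y_i$ with $i\ge1$ sits at an interior zero of its force, with negative derivative.*

*Proof.* Let $k_1=k_2$ be the key of $\hat e$ in $E$, and let $\vartheta_1=\vartheta_2=-\pi/6$. After splitting coefficients, write

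$$G(x)=\sum_{i=3}^r\sin\vartheta_i\,e^{x\cdot k_i},\qquad 0<|\vartheta_i|<\pi/2.$$

For $1\le i\le r$, add a new letter $i$ and put $y_i=x_i(\vartheta_i)$. Choose the $E$-component of column $i$ so that $By_i$ has $E$-component $k_i$. On $E$, the pulls of $y_0,y_1,y_2$ cancel, and the remaining pulls add up to $G$.

It remains to choose row $i$. The $y_j$ are linearly independent, so the numbers $\gamma_j=e_i\cdot By_j$ for $j<i$, and $A=B_{ii}$, are free. Set the other entries of the row to zero. The force on token $i$ is $P(\theta)+\sin\theta\,e^{\zeta(\theta)}$, where

$$P=\sum_{j<i}(\hat e\cdot y_j)\,e^{\gamma_j\cos\theta+(\hat e\cdot By_j)\sin\theta},$$

$$\zeta=A\cos^2\theta+(\gamma_0+B_{0i})\sin\theta\cos\theta+\tau\sin^2\theta.$$

If $P(\vartheta_i)$ and $\vartheta_i$ have opposite signs, choose $A$ so that $\zeta(\vartheta_i)=\log|P(\vartheta_i)/\sin\vartheta_i|$. The force then vanishes at $\vartheta_i$. Since $\zeta'=2(\tau-\zeta)\tan\theta+\gamma_0+B_{0i}$, its derivative there is $P\,\Xi$, where

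$$\Xi=(\log|P|)'+2\tan\vartheta_i\,\log|P|-\gamma_0+O(1).$$

The $O(1)$ term does not depend on row $i$. There are two cases.

- If $\vartheta_i<0$, take $\gamma_0=M$ and all other $\gamma_j=0$. For large $M$ we have $P>0$, $\log P=M\cos\vartheta_i+O(1)$ and $(\log P)'=-M\sin\vartheta_i+O(1)$. Hence $\Xi=-M(1-\sin\vartheta_i)+O(1)<0$.
- If $\vartheta_i>0$, take $\gamma_j=0$ for $j\ge2$. Fix $\gamma_1$ so large that the terms of $P(\vartheta_i)$ with $j\ge1$ have negative sum. Then take $\gamma_0=-M$. The term $j=0$ and its derivative tend to zero as $M\to\infty$. Hence $P<0$ and $\Xi=M+O(1)>0$ for large $M$.

In both cases $P\,\Xi<0$. ∎

Put $J_0=[-\pi/3,\pi/3]$.

**Lemma B.4 (Gates).** *Let $\Phi_1,\Phi_2,\Phi_3$ be smooth on $J$, and let $\vartheta_1,\vartheta_2,\vartheta_3\in J_0$. Assume that*

$$\Phi_j<\Phi_k\text{ on }J_0\ \text{ if }\vartheta_j<\vartheta_k,\qquad\Phi_j(\vartheta_j)=\Phi_k(\vartheta_k)\ \text{ if }\vartheta_j=\vartheta_k.\tag{5}$$

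*For every large $C$ there is a smooth $g$, equal to $\mp C$ near $\pm\pi/2$, such that $g+\Phi_k$ selects $\vartheta_k$ for each $k$.*

*Proof.* We need $g>-\Phi_k$ to the left of $\vartheta_k$ and $g<-\Phi_k$ to its right, with a transversal crossing. These conditions can be met locally for all $k$ at once:

- near a target $\vartheta_k$, by $-\Phi_k(\vartheta_k)-M(\theta-\vartheta_k)$ with $M$ large;
- near $\pm\pi/2$, by $\mp C$;
- near any other point, by a suitable constant.

The first and third statements use (5). Glue these functions with a partition of unity in which each target and each endpoint lies only in its own chart. The inequalities are preserved by convex combinations. ∎

### B.3 One instruction

An *instruction* acts on counters $R_j\in\mathbb N$. It has a set $I$ of tested counters and an action. The action either adds $\sigma\in\{\pm1\}$ to one counter or is *stop*. It is performed if $R_i=0$ for all $i\in I$. Fix a finite list of instructions.

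**Letters and targets.** Each instruction is spelled by a *block* of letters of its own, in the order shown below. There are four writers for a counter update and one for stop. Let $(\alpha_1,\alpha_2,\alpha_3)=(\pi/6,\pi/4,\pi/3)$. The block will settle in one of three branches $k$, and $k=2$ will mean that the test fails.

| Letters | Target angle in branch $k$ |
|---|---|
| tester $\mathsf t$ | $\alpha_k$ |
| markers $\mathsf m_i$, $i=1,2,3$ | $\alpha_i$ if $k=i$, otherwise $0$ |
| writers | $\pm\pi/6$ if $k\ne2$, otherwise $0$ |
| erasers $\mathsf r_i$, $i=1,2,3$ | $-\alpha_i$ if $k=i$, otherwise $0$ |
| final eraser $\mathsf f$ | $-\alpha_k$ |

The alphabet $\mathcal A$ consists of these letters and two null letters $o,o'$. A token at angle $0$ has no pull.

**Columns of $B$ on $E$.** Let $b,c,c',z\in E\cap\hat e^\perp$ be vectors to be chosen below. Set

$$B\hat e=\tau\hat e+b,\qquad Be_{\mathsf t}=c,\qquad Be_{\mathsf f}=c',\qquad Be_o=Be_{o'}=0.$$

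Every other letter has exactly one nonzero target. We define its column by prescribing its key at that target. First,

$$Bx_{\mathsf r_i}(-\alpha_i)=Bx_{\mathsf t}(\alpha_i),\qquad Bx_{\mathsf m_i}(\alpha_i)=Bx_{\mathsf f}(-\alpha_i).\tag{6}$$

In each branch, the active eraser then cancels the pull of the tester, and the final eraser cancels the pull of the active marker.

Let $\chi_j$ be the sum of $e_{\mathsf t}$ over all instructions that test counter $j$, and let $\nu=\hat e-\sum_{a\in\mathcal A}e_a$. The four writers that add $\sigma$ to counter $j$ are indexed by $\epsilon\in\{0,1\}^2$. At its nonzero target, writer $\epsilon$ has value $-\frac\sigma2(-1)^{\epsilon_1+\epsilon_2}$ and key $z+\epsilon_1\chi_j+\epsilon_2\nu$. Their total pull is $\sigma W_j$, where

$$W_j(x)=\tfrac12e^{x\cdot z}\,(e^{x\cdot\chi_j}-1)(1-e^{x\cdot\nu}).\tag{7}$$

Note that $W_j$ vanishes identically on the arc of every letter that is not a tester of counter $j$. The stop writer has value $\frac12$ and key $z$.

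**Rows of $B$ on $E$.** Row $0$ is now fixed. Row $a$ depends only on the four coordinates $b_a,c_a,c'_a,z_a$. Pulls on the arc of $a$ depend only on rows $0$ and $a$, so these coordinates can be chosen separately for each letter. Set them to zero for testers and null letters.

Let $a$ be any other letter, with targets $\vartheta_1,\vartheta_2,\vartheta_3$. Let $\Phi_k(\theta)$ be the pull on $x_a(\theta)$ of the earlier tokens of its block, placed at their targets in branch $k$.

**Lemma B.5.** *Row $a$ can be chosen so that (5) holds.*

*Proof.* In branch $k$, the pulls of the tester and of the active marker are

$$\sin\alpha_k\exp\big[(c_a\cos\alpha_k+b_a\sin\alpha_k)\cos\theta+\tau\sin\alpha_k\sin\theta\big],$$

$$\sin\alpha_k\exp\big[(c'_a\cos\alpha_k-b_a\sin\alpha_k)\cos\theta-\tau\sin\alpha_k\sin\theta\big].$$

If $a$ is a marker, call the first expression the *main term*. The rest of $\Phi_k$ tends to zero uniformly on $J_0$ as $c'_a\to-\infty$. Otherwise all three markers precede $a$, and we call the second expression the main term. The rest then tends to zero uniformly on $J_0$ as $c_a,z_a\to-\infty$.

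The main term has the form $\psi_k(\theta)e^{\rho_k\cos\theta}$, with fixed $\psi_k>0$. Three distinct points on a circle are not collinear. The two parameters in the main term can therefore give the differences $\rho_1-\rho_2$ and $\rho_3-\rho_2$ any values. Take $\rho_k=M\vartheta_k$, up to a common additive constant.

At most one pair of targets coincides. If $\vartheta_j=\vartheta_k$ with $j\ne k$, add a parameter $\eta\in[-\eta_0,\eta_0]$ to $\rho_j$. Choose $\eta_0$, independently of $M$, so that the difference of these two main terms at $\vartheta_j$ has opposite signs at $\eta=\pm\eta_0$.

Since $\cos\theta\ge\frac12$ on $J_0$, for large $M$ the main terms satisfy the strict inequalities in (5), for every $\eta$. Fix such an $M$. Make the remaining terms so small that these inequalities, and the two opposite signs, also hold for the $\Phi_k$. Finally, choose $\eta$ at a sign-changing root of the analytic function $\eta\mapsto\Phi_j(\vartheta_j)-\Phi_k(\vartheta_k)$. ∎

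**The background force.** For the letters just treated, Lemma B.4 applied to $S_a+\Phi_k$ gives $g_a$ such that

$$g_a+S_a+\Phi_k\ \text{ selects }\vartheta_k,\qquad k=1,2,3.\tag{8}$$

For a null letter, choose $g_a$ so that $g_a+S_a$ selects $0$.

On the arc of a tester of counter $j$, the function (7) equals

$$\omega(\theta)=\tfrac12(e^{\cos\theta}-1)(1-e^{\sin\theta-\cos\theta}).$$

The quotient $\omega/(\alpha_2-\theta)$ is continuous and nonnegative on $J$, and positive in its interior. For each tester, choose $g_{\mathsf t}$ so that

$$f:=g_{\mathsf t}+S_{\mathsf t}=-\psi(\theta)(\theta-\alpha_1)(\theta-\alpha_2)(\theta-\alpha_3),\qquad\psi>0\text{ on }J.\tag{9}$$

Then

$$\frac{f+\omega}{\alpha_2-\theta}=\psi\,(\theta-\alpha_1)(\theta-\alpha_3)+\frac{\omega}{\alpha_2-\theta}.$$

Take $\psi$ so small on $[\alpha_1,\alpha_3]$ that this is positive on $J$. Thus $f+\omega$ selects $\alpha_2$. It follows that $f+R\omega$ selects $\alpha_2$ for every $R\ge1$.

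All the $g_a$ can be taken equal to $\mp C$ near $\pm\pi/2$, with one large $C$. We have imposed finitely many conditions: (8), the condition for null letters, (9), and selection by $f+\omega$. Each persists under $C^1$-small perturbations that vanish at the targets. By Lemma B.2, we may replace every $g_a$ by $G\circ x_a$ for one exponential sum $G$. Lemma B.3 then supplies the header and completes the table.

**Proposition B.6 (Execution).** *Suppose that the predecessors of a block converge, with total pull $G+\sum_jR_jW_j$ on $E$, where $R_j\in\mathbb N$. Almost surely, the block converges to the targets of one branch. Its total pull is zero if the test fails. If the test succeeds, its total pull is $\sigma W_j$ for a counter update and $\frac12e^{x\cdot z}$ for stop.*

*Proof.* The force on the tester is $f+R\omega$, with $R=\sum_{i\in I}R_i$. If $R\ge1$, it selects $\alpha_2$. If $R=0$, then by (9) and Lemma B.1 the tester converges to $\alpha_1$ or $\alpha_3$, except for at most one initial angle. This exception has probability zero, because the angle is atomless and independent of the predecessors.

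Let $\alpha_k$ be the limit of the tester. The $W_j$ vanish on the arcs of the other letters of the block. By (8) and induction, these tokens converge to their targets in branch $k$. Equations (6) and (7) give the total pull. ∎

### B.4 Proof of Theorem 3.1

**The program.** A counter machine has finitely many counters and states. Each non-halting state carries one of two commands:

- increment $X$ and go to $q'$;
- if $X=0$ go to $q'$, and otherwise decrement $X$ and go to $q''$.

For every recursively enumerable $H$, some counter machine halts from the counter values $(n,0,\dots,0)$ if and only if $n\in H$ (Minsky, 1967). By adding states, we may assume that there is one halting state, that no state leads directly to itself, and that all counters are emptied before halting.

Add a counter $Z_q$ for each state $q$. It will equal $0$ for the current state and $1$ for the others. Write $[I]$ for the test of an instruction. The word $u_0$ increments $Z_q$ unconditionally for every non-initial $q$. The word $u$ increments the first counter unconditionally. The dictionary has one word for each state $q$:

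$$\begin{aligned}
\text{increment: }&[Z_q]\,X{+}1;\quad[Z_q]\,Z_{q'}{-}1;\quad[Z_q]\,Z_q{+}1.\\
\text{branch: }&[Z_q,X]\,Z_{q'}{-}1;\quad[Z_q,X]\,Z_q{+}1;\\
&[Z_q]\,X{-}1;\quad[Z_q]\,Z_{q''}{-}1;\quad[Z_q]\,Z_q{+}1.\\
\text{halt: }&[Z_q]\text{ stop, followed by }(oo')^{N_0}.
\end{aligned}$$

The integer $N_0$ is chosen below and does not affect $B$. The word of a non-halting state performs one machine step if that state is current, and does nothing otherwise. No counter becomes negative.

Apply Section B.3 to these instructions. By Proposition B.6, almost surely the total pull between blocks is $G+\sum_jR_jW_j$, with the correct counter values, until a stop succeeds. Until then, null tokens converge to angle $0$. Since every word recurs, the machine keeps advancing. A stop therefore succeeds if and only if $n\in H$.

**Part 1.** After the successful stop, the total pull is $G_*+\frac12e^{x\cdot z}$. The function $G_*$ does not depend on $n$, because the machine has emptied its counters.

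Let $f_a=G\circ x_a+S_a$ for $a\in\{o,o'\}$. Both functions select $0$, so there is $\delta>0$ with $f_a+\frac12>0$ on $[-\pi/2,\delta]$. Recall that $z_a=0$. By induction and Lemma B.1, each of the next $2N_0$ tokens has force at least $f_a+\frac12$ and converges to an angle larger than $\delta$. Each therefore adds at least $e^{-\|B\|}\sin\delta$ to the pull on every unit vector of $E$. Choose $N_0$ with

$$2N_0\,e^{-\|B\|}\sin\delta>e^{\|B\|}+\max_{x\in E,\,|x|=1}|G_*(x)|.$$

The next token then has positive force on all of $J$, whatever its letter. It converges to $\hat e$ and adds a further positive pull. By induction, so does every later token.

**Part 2.** If no stop succeeds, every token after the header converges to one of its targets, which lie in $J_0$. For $a\ne a'$ and $\theta,\theta'\in J_0$,

$$x_a(\theta)\cdot x_{a'}(\theta')=\sin\theta\sin\theta'\le\tfrac34.$$

No letter fills more than half of any dictionary word, which gives the density bound.

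**Part 3.** Let $V=\lambda\hat e\hat e^\top$. Every point of the sphere other than $\pm\hat e$ has the form $\cos\theta\,e+\sin\theta\,\hat e$, with a unit vector $e\perp\hat e$ that the dynamics conserves. Regard these vectors, for tokens $2,\dots,L$, as parameters. The state then consists of the first token and the other $L-1$ angles.

By causality, the Jacobian at the limit is block triangular. For the flow, its first block is $-\lambda I$. Each other diagonal entry is a positive multiple of the derivative of a force at the limit angle. These derivatives are negative, by selection, (9) and Lemma B.3. For the recursion, the multipliers lie in $(0,1)$.

The limit is thus a hyperbolic sink for the given parameters. Such a sink persists and varies smoothly with the parameters, and its basin is open jointly in state and parameters. This proves Part 3.

**Uniformity in $\tau$.** Fix a construction at $\tau_0$. By adding cancelling pairs of header tokens, we may assume that every exponential in the interpolating sums occurs in the header. For $\tau$ near $\tau_0$, keep the other choices and solve three families of equations again, in this order.

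1. Choose each $\eta$ in Lemma B.5 near its old value. This is possible because the old root changes sign.
2. Restore the required values of $G$ at the targets with small multiples of the interpolating sums. This moves the header angles slightly.
3. Recompute the header columns and each $A$ in Lemma B.3.

The remaining conditions on the table are open and finite in number. So its size is unchanged and its norm stays bounded near $\tau_0$. Compactness gives uniform bounds on bounded sets of $\tau$.

**Computability.** For $\tau=0$, take all free parameters rational. The roots $\eta$ are isolated sign-changing roots of computable functions, so they are computable. The required values of $G$ at the targets are computable, and the interpolating sums can be chosen with computable data. Hence $G$ has computable data. Lemma B.3 uses only elementary functions of these numbers. ∎

**Proof of Corollary 3.2.** Take $H$ non-recursive, $\tau=0$, $V=\hat e\hat e^\top$, $T=B$ and $\beta=1$, and cycle through the dictionary. The input collapses exactly when $n\in H$. The position at which collapse begins is at least the running time of the machine. A computable bound on it would therefore decide $H$. ∎

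### B.5 Proof of Theorem 4.1

Let $U\subset\ker V\cap\hat e^\perp$ be a subspace, and let $\widetilde T$ be the compression of $\beta T$ to $\mathbb R\hat e\oplus U$. Take orthonormal $e_1,\dots,e_N\in U$, put $e_0=\hat e$, and let $B^0$ be the table of this frame. Let $\Pi$ project orthogonally onto the complement of the frame. Let $Y$ be the matrix with the $2N+2$ columns $\Pi\widetilde Te_a$ and $\Pi\widetilde T^\top e_a$, for $0\le a\le N$.

**Lemma B.7.** *There is $c_N>0$ with the following property. Suppose that $Y^\top Y\succeq\Lambda^2I$ and $\|\widetilde T\|\le18\Lambda$ for some $\Lambda>0$. Then the head contains every table $B$ with $B_{00}=B^0_{00}$ and $\|B-B^0\|\le c_N\Lambda$.*

*Proof.* Rescale so that $\Lambda=1$. All constants below depend only on $N$. Let $\Delta$ be a matrix with $\Delta_{00}=0$. By the bound on $Y$, there are vectors $d_1,\dots,d_N$ in the range of $\Pi$, linear in $\Delta$ and of norm $O(\|\Delta\|)$, such that

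$$d_a\cdot\widetilde Te_j=\Delta_{aj}\ \ (j\ge0),\qquad d_a\cdot\widetilde T^\top e_0=\Delta_{0a},\qquad d_a\cdot\widetilde T^\top e_j=0\ \ (j\ge1).$$

The vectors $e_a+d_a$ lie in $U$ and have Gram matrix $I+O(\|\Delta\|^2)$. Orthonormalizing them moves them by $O(\|\Delta\|^2)$. The new frame has table $B^0+\Delta+\mathcal R(\Delta)$, where $\mathcal R$ is continuous, $\mathcal R_{00}=0$, and $\|\mathcal R(\Delta)\|=O(\|\Delta\|^2)$.

For small $c_N$, the map $\Delta\mapsto B-B^0-\mathcal R(\Delta)$ sends the ball of radius $2c_N$ into itself. A Brouwer fixed point gives the required frame. ∎

We now prove the theorem. By Chebyshev's inequality, $|\hat e^\top T\hat e|\le(2/\varepsilon)^{1/2}$ with probability at least $1-\varepsilon/2$. On this event, $\tau=\beta\hat e^\top T\hat e$ lies in a fixed bounded interval for all $\beta\le\beta_1$. For $\tau$ in that interval, Theorem 3.1 gives tables of norm at most some $C_0$. After padding with zeros, they have a common size $N+1$.

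Fix $U$ of dimension $D-1$, with an orthonormal basis $e_1,\dots,e_{D-1}$. The restrictions of $Q$ and $K$ to $\mathbb R\hat e\oplus U$ are independent standard Gaussian $p\times D$ matrices. The following three bounds hold with probability tending to one as $D\to\infty$, uniformly in $p\ge D$. The events do not depend on $\beta$.

- $\|\widetilde T\|\le9\beta\sqrt D$. Given the restricted $K$, the matrix $\widetilde T/\beta$ has the law of $\Gamma(K^\top K/p)^{1/2}$, where $\Gamma$ is standard Gaussian of size $D\times D$. A standard Gaussian $i\times j$ matrix has norm at most $\sqrt i+\sqrt j+x$ with probability at least $1-e^{-x^2/2}$ (Davidson & Szarek, 2001). Apply this to $\Gamma$ and to the restricted $K$, with $x=\sqrt D$.
- $Y^\top Y\succeq\frac14\beta^2D\,I$. Condition on $Qe_a$ and $Ke_a$ for $a\le N$. The $D-N-1$ nonzero rows of $Y/\beta$ are then independent centered Gaussian vectors with a common covariance. This covariance tends to $I$ in probability as $p\to\infty$. The law of large numbers gives the bound.
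- $\|B^0\|\le\beta D^{1/4}$. The matrix $B^0/\beta$ has fixed size, and its entries are centered with variance one.

Put $\Lambda=\beta\sqrt D/2$. If $D\ge C$ and $\beta\sqrt D\ge C$ with $C$ large, then

$$\|B-B^0\|\le C_0+\beta D^{1/4}\le c_N\Lambda.$$

Lemma B.7 completes the proof. ∎

### B.6 Proof of Proposition 4.2

Put $v_\ell=\hat e\cdot x_\ell$. Each attention weight in row $\ell$ is at most $e^{2\|B\|}/\ell$, so

$$|v_\ell(t)|\le|v_\ell(0)|+\lambda e^{2\|B\|}\int_0^t\frac1\ell\sum_{j\le\ell}|v_j(t')|\,dt'.$$

Let $\bar v(t)=\limsup_\ell|v_\ell(t)|$. The reverse Fatou lemma gives $\bar v(t)\le\lambda e^{2\|B\|}\int_0^t\bar v$. Hence $\bar v\equiv0$ by Grönwall's inequality. At every fixed depth, the distance from token $\ell$ to the embedding $e_a$ of its letter therefore tends to zero as $\ell\to\infty$.

By the law of large numbers, the letter frequencies converge to numbers $\pi_a$ that do not depend on the finite prompt. Applying this to the first $\lfloor sL\rfloor$ tokens, for each $s\in(0,1]$, gives $\mu_t^L\rightharpoonup ds\otimes\bar\mu$. The statement about the other order of limits follows from Parts 1 and 2 of Theorem 3.1. ∎
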